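# Two's Company, Three's a Crowd: The Limits of Symmetry Metrics across Several Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean-Median Difference (MM) and Partisan Bias (PB) of a districting plan are often computed on several past elections, with 0 as the ideal score in each. We ask in how many elections a plan with $n$ convex districts of equal population can be guaranteed to reach that ideal, whatever the political geography. Population is modeled by a density, and turnout is assumed to be uniform unless $n$ is a prime power.

For MM the answer is exactly two, for every $n\ge 3$ except $n=4$, where it is three. When $n$ is an odd prime, some convex plan even meets the full partisan symmetry standard in any two given elections. We then measure the failure for more elections. There are three elections such that every convex plan has $|MM|\ge \frac16-O(1/n)$ in one of them, and the constant $\frac16$ is optimal for prime $n$. For $k\geq3$ elections, the worst-case unavoidable $|PB|$ is at least $\frac12-\frac{\lceil n/k\rceil}{n}$, with equality when $n$ is a prime power.

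## 1 Introduction

Symmetry metrics are meant to measure whether a districting plan would treat two parties alike if their vote shares were exchanged. The Mean-Median Difference and the Partisan Bias each test one point of the seats-votes curve, while the partisan symmetry standard [16] tests the whole curve. DeFord et al. [11] characterized the district vote shares that meet this standard. DeFord and Veomett [12] found the ranges of MM and PB for a given vote share and seat share, including the pairs for which the metrics can be 0.

Those results concern one election, with district vote shares chosen freely. A line drawer has less freedom. The voters are already in place, and one set of lines will be scored against several elections. This suggests a question that we have not found in the literature: *in how many elections can a single plan with simple district shapes always be given a perfect score?* We answer it for convex districts, which are the districts with a perfect Convex Hull score.

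### 1.1 Contributions

Our first group of results (the "company" study) concerns two elections.

* For every $n$, any two elections with uniform turnout admit a convex plan with $MM=0$ in both. Turnout may be arbitrary if $n$ is a prime power (Theorem 1).
* If $n$ is an odd prime, any two elections, with arbitrary turnout, admit a convex plan meeting the partisan symmetry standard in both (Theorem 2).

Our second group (the "crowd" study) concerns three or more elections.

* For $n\ge3$ other than $4$, three elections can force every convex plan to have $MM\neq0$ in one of them. For odd prime $n$ we find the worst-case size of this error to within $1/n$ (Theorem 3).
* For prime power $n$ and any $k\ge3$ elections, we find the worst-case unavoidable Partisan Bias exactly (Theorem 4).

Section 2 gives motivation and earlier work, and Section 3 gives definitions. The results are stated and discussed in Sections 4 and 5, and proved in Appendix A.

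## 2 Motivation and Background

### 2.1 Scoring a Plan on Many Elections

Several examples in [12, Section 2.2] show symmetry metrics being used as targets. Commissioners in Michigan were advised to minimize MM. Court consultants in Wisconsin scored plans on 13 elections and described zero bias as preferable. DeFord and Veomett observe that this encourages line drawers to optimize over a whole set of elections. It therefore matters whether such a target can be reached, and how far the best plan may be from it.

### 2.2 Convex Districts

Without a restriction on shape there is no obstacle. For any finite list of elections, there are measurable districts of equal population that all reproduce every statewide vote share [13].

For one election this can be done with convex districts, because any two planar densities can be divided simultaneously into $n$ equal convex parts [4, 14, 17]. Soberón [19] pointed out that the resulting plan gives every seat to the majority party. It also has $MM=PB=0$. The approach stops at one election, since three planar densities need not have a common convex equipartition [15].

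There are strong extensions of this theorem. One may equalize population together with one arbitrary continuous function of a district. This was proved for prime power $n$ by Karasev, Hubard, and Aronov [15] and by Blagojević and Ziegler [8], and for all $n$ by Akopyan, Avvakumov, and Karasev [1]. With more measures, Blagojević, Palić, Soberón, and Ziegler [6] guarantee that every piece receives a positive part of many of them. These statements do not control the median, or the symmetry, of a second election. On the negative side, Alexeev and Mixon [2] showed that population balance, Polsby-Popper compactness, and a small Efficiency Gap can already be incompatible in one election.

## 3 Definitions and Known Facts

**Definition 1.** A *state* is a compact convex set $\Omega\subset\mathbb R^2$ with a probability measure $\mu$, the population, that has a density. A *convex plan* is a list of compact convex districts $D_1,\dots,D_n$ with disjoint interiors, union $\Omega$, and $\mu(D_i)=1/n$.

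**Definition 2.** An *election* consists of measurable functions $v:\Omega\to[0,1]$ and $\tau:\Omega\to(0,1]$, giving the local vote share of party $A$ and the local turnout. The vote share in a set $D$ of positive population is
$$V(D)=\frac{\int_D v\tau\,d\mu}{\int_D\tau\,d\mu}.$$
Turnout is *uniform* if $\tau$ is constant.

For $x\in\mathbb R^n$, write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted entries and $\bar x$ for their mean. When $n$ is even, the median is the average of the two middle entries.

**Definition 3.** Let $x_i=V(D_i)$. As in [12],
$$MM=\operatorname{median}(x)-\bar x,\qquad PB=\frac{\#\{i:x_i>\bar x\}-\#\{i:x_i<\bar x\}}{2n}.$$

### 3.1 The Partisan Symmetry Standard

A plan meets the *partisan symmetry standard* in an election if its seats-votes curve, drawn under uniform partisan swing, is symmetric about $(\frac12,\frac12)$. By [11, Theorem 3], this holds exactly when $x_{(i)}+x_{(n+1-i)}=2\bar x$ for all $i$. Equivalently, the gaps $d_l=x_{(l+1)}-x_{(l)}$ satisfy $d_l=d_{n-l}$ for all $l$.

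The standard implies $MM=PB=0$, and for $n\le4$ it is equivalent to $MM=0$. For any $n$, $MM=0$ implies $PB=0$ provided that at most one district lies exactly at the mean. Some such proviso is needed, as the shares $0.3,0.5,0.5,0.6,0.6$ show.

### 3.2 Tools from Convex Equipartition

Let $F_n$ be the space of ordered $n$-tuples of distinct points in the plane, and let $W_n=\{y\in\mathbb R^n:\sum y_i=0\}$. The symmetric group $S_n$ and its cyclic subgroup $\mathbb Z/n$ act on both by permuting coordinates. We use the following published results.

**Fact 1** ([3]; see [8, Theorem 2.1]). Let $C\subseteq\Omega$ be compact and convex with $\mu(C)>0$, and let $z\in F_n$. There are weights $c_1,\dots,c_n$ such that the convex cells
$$\{u\in C:\ \langle u,z_i\rangle+c_i\ge\langle u,z_j\rangle+c_j\text{ for all }j\}$$
have equal population. We call this partition $\Pi(C,z)$.

**Fact 2** ([15, Theorem 1.10], [8, Theorem 1.2]). If $n$ is a prime power, every continuous $S_n$-equivariant map $F_n\to W_n$ has a zero. This fails for every other $n\geq2$.

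**Fact 3.** If $p$ is prime, the bundle $(F_p\times W_p)/(\mathbb Z/p)\to F_p/(\mathbb Z/p)$ has nonzero mod $p$ Euler class. In particular, every continuous $\mathbb Z/p$-equivariant map $F_p\to W_p$ has a zero.

Indeed, the Euler class of the representation $W_p$ is nonzero in $H^{p-1}(\mathbb Z/p;\mathbb Z/p)$. This group injects into the cohomology of $F_p/(\mathbb Z/p)$ by [5, Theorem 6.1], a result going back to work of F. Cohen.

## 4 Company

### 4.1 Company: Mean-Median Difference

**Theorem 1.** *For every state, every $n\geq1$, and any two elections with uniform turnout, there is a convex plan with $n$ districts that has $MM=0$ in both elections. If $n$ is a prime power, the same holds with arbitrary turnout.*

### 4.2 Company: The Whole Seats-Votes Curve

**Theorem 2.** *Let $n$ be an odd prime, let $k\ge2$, and put $r=\lfloor (n-1)/k\rfloor$. For every state and any $k$ elections with arbitrary turnout, there is a convex plan with $n$ districts such that, in each election, the middle $2r+1$ district vote shares are symmetric about the median.*

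*In particular, for $k=2$ the plan meets the partisan symmetry standard, and so has $MM=PB=0$, in both elections.*

### 4.3 Company: Discussion

A count of equations suggests Theorem 2. Making all districts equal in one election takes $n-1$ equations, while making them symmetric takes only $(n-1)/2$. The proof shows that for prime $n$, any $n-1$ of the gap equations $d_l=d_{n-l}$ can be solved together, even if they come from different elections.

The main difficulty in Theorem 1 is that Fact 2 is unavailable for general $n$. The usual remedy is to subdivide one prime factor at a time. That does not work directly, because the medians of the parts do not determine the median of the whole.

We instead subdivide a whole *loop* of plans. Along the loop, a rotating linear combination of the two elections is nearly equal in all districts. If the pair of MM values never vanished, it would have to wind around the origin along this loop. A second argument, using the braid group, shows that it cannot wind at all.

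## 5 Crowd

### 5.1 Crowd: Mean-Median Difference

For $n\ge3$, put
$$\delta_n=\begin{cases}\dfrac{n-1}{6n}& n\text{ odd},\\[2mm] \dfrac{n-4}{6n}& n\text{ even}.\end{cases}$$

**Theorem 3.**

*(a) Let $n\ge3$, $n\ne4$, and $0<\delta<\delta_n$. There are a state and three elections with uniform turnout such that every convex plan with $n$ districts has $MM=-\delta$ in at least one election.*

*(b) Let $n$ be an odd prime. For every state and any three elections with arbitrary turnout, some convex plan with $n$ districts has $|MM|\le\frac1n\left\lceil\frac{n-1}6\right\rceil$ in all three.*

The bound in (b) exceeds $\delta_n$ by less than $1/n$, and it equals $\delta_n$ when $n\equiv1\pmod 6$.

### 5.2 Crowd: Partisan Bias

**Theorem 4.** *Let $n\ge2$ and $k\ge3$, and put $\beta=\frac12-\frac{\lceil n/k\rceil}{n}$.*

*(a) There are a state and $k$ elections with uniform turnout such that every convex plan with $n$ districts has $PB\le-\beta$ in at least one election.*

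*(b) If $n$ is a prime power, then for every state and any $k$ elections with arbitrary turnout, some convex plan with $n$ districts has $|PB|\le\beta$ in all of them.*

For $n\le2$ we always have $MM=0$. The following corollary answers our opening question about MM for every other $n$.

**Corollary 1.** *Fix $n\ge3$. Consider the largest $k$ such that, in every state, any $k$ elections with uniform turnout admit a convex plan with $n$ districts and $MM=0$ in all of them. This number is $3$ if $n=4$, and $2$ otherwise.*

### 5.3 Crowd: Discussion

The obstruction does not require lopsided elections. Replacing $v$ by $a+bv$ with $b>0$ multiplies MM by $b$ and leaves PB unchanged. Applying this to the construction for Theorem 3(a), with $\delta=0.1$, gives Table 1. The four communities are small discs at the corners of a square.

| | City | Town 1 | Town 2 | Town 3 | Statewide |
|---|---|---|---|---|---|
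| Population | 70% | 10% | 10% | 10% | 100% |
| Election 1 | 45% | 95% | 45% | 45% | 50% |
| Election 2 | 45% | 45% | 95% | 45% | 50% |
| Election 3 | 45% | 45% | 45% | 95% | 50% |

*Table 1: Population shares, and party $A$'s vote shares in three tied elections.*

Let $n$ be odd and at least 3, or even and at least 12. Then every convex plan has $MM=-0.05$ in one of these elections. Yet by Theorem 1, any two of them can be given $MM=0$. A rule requiring $|MM|<0.05$ in each election would reject every convex plan in this state, whatever the line drawer intended.

## 6 Conclusion

With convex districts and uniform turnout, a perfect Mean-Median score is always available in two elections. For an odd prime number of districts, so is a perfectly symmetric seats-votes curve. With three elections, geography alone can force a large score on every convex plan. A threshold applied to each of several elections should therefore be checked against what the state's geography allows.

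These are existence and worst-case results. The plans they provide may have thin districts and split precincts, and we make no claim about how often real states approach the bounds.

We have not determined whether the two-election symmetry standard can always be met for composite $n\ge6$. When $n$ is not a prime power, we also leave open Theorem 1 with arbitrary turnout, and Theorem 4(b).

## Appendix A: Proofs

We write $a_+=\max(a,0)$. The distance between two subsets of $\Omega$ is the population of their symmetric difference, and we identify sets at distance 0. Vote shares are continuous in this metric on sets of positive population.

The space of convex plans with $n$ districts is compact. This follows from Blaschke's selection theorem, since Hausdorff convergence of compact convex sets implies convergence of their indicator functions almost everywhere.

### A.1 Continuous Families of Plans

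The partition $\Pi(C,z)$ is unique up to null sets. To see this, consider maximizing $\sum_i\int_{D_i}\langle u,z_i\rangle\,d\mu$ over partitions of $C$ into $n$ sets of equal population. Adding the weights $c_i$ of Fact 1 to the integrands changes the sum by a constant. The cells then maximize the integrand pointwise, with ties only on finitely many lines, so they form the unique maximizer. In particular, permuting the points of $z$ permutes the cells.

Part (a) of the next lemma is standard [1, 8, 15]. Part (b) uses the familiar operation of replacing points by small configurations, which appears in this setting in [7]. A similar limit in optimal transport is studied in [9].

**Lemma 1.**

*(a) $\Pi(C,z)$ is continuous in $(C,z)$.*

*(b) Let $z\in F_a$, let $\Pi(\Omega,z)=(C_1,\dots,C_a)$, and let $w_1,\dots,w_a\in F_p$. For small $\gamma>0$, let $z^\gamma\in F_{ap}$ consist of the points $z_t+\gamma w_{t,i}$. As $\gamma\to0$, the plan $\Pi(\Omega,z^\gamma)$ converges to the plan that divides each $C_t$ according to $\Pi(C_t,w_t)$. The convergence is uniform for $(z,w)$ in a compact set.*

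*Proof.* Let $R=\max_{u\in\Omega}|u|$. Every cell in Fact 1 is nonempty, so the weights satisfy
$$|c_i-c_j|\le R\,|z_i-z_j|.\tag{1}$$

(a) Take a sequence converging to $(C,z)$, and normalize $c_1=0$. By (1), every subsequence has a further subsequence along which the weights converge. Off finitely many lines, the limiting affine functions have a unique maximizing index, and that index is eventually the maximizer. Hence the cells converge to the cells defined by the limiting weights. These have equal population, so they form $\Pi(C,z)$.

(b) By (a), the proposed limit is continuous in $(z,w)$. It therefore suffices to prove convergence along sequences in which $\gamma\to0$ and $(z,w)$ converges.

Write the weights of $z^\gamma$ as $c_t+\gamma b_{t,i}$, with $c_1=0$ and every $b_{t,1}=0$. By (1), all $c_t$ and $b_{t,i}$ are bounded, so we may again assume that they converge. The affine function of cell $(t,i)$ is
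$$\big(\langle u,z_t\rangle+c_t\big)+\gamma\big(\langle u,w_{t,i}\rangle+b_{t,i}\big).$$
Off finitely many lines, the maximizing pair is eventually found as follows. First choose $t$ to maximize the limit of the first bracket, and then choose $i$ to maximize the limit of the second.

The cells thus converge to a two-stage partition in which every cell has population $1/(ap)$. Uniqueness identifies the first stage as $\Pi(\Omega,z)$ and the second as the partitions $\Pi(C_t,w_t)$. ∎

### A.2 Prime Numbers of Districts

*Proof of Theorem 2.* Write $n=2h+1$, and index the districts by $\mathbb Z/n$. For $x\in\mathbb R^n$ and $1\le l\le n-1$, define $G_l(x)\in\mathbb R^n$ by
$$G_l(x)_i=\min\{(x_i-x_{(l)})_+,\ d_l\}.$$
If $d_l>0$, this is $d_l$ times the indicator vector of the $n-l$ largest entries. For $1\le l\le h$, put
$$H_l(x)=(d_l-d_{n-l})_+\,G_l(x)+(d_{n-l}-d_l)_+\,G_{n-l}(x).$$
The map $H_l$ is continuous and equivariant, and it vanishes if $d_l=d_{n-l}$. Otherwise it is a positive multiple of the indicator vector $\mathbf 1_I$ of a nonempty proper subset $I\subset\mathbb Z/n$.

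The middle $2r+1$ entries of $x$ are symmetric about the median exactly when $H_l(x)=0$ for $h-r<l\le h$. Apply these $r$ maps to the vote shares of $\Pi(\Omega,z)$ in each election. This gives $kr\le2h$ continuous equivariant maps $F_n\to\mathbb R^n$. Add zero maps if necessary, and call the resulting list $g_1,\dots,g_{2h}$. We need a common zero.

We use Fourier coordinates, as in Simon's work on equipartitions [18]. Let $\zeta$ be a primitive $n$th root of unity, and put $L_m(y)=\sum_i y_i\zeta^{im}$ for $1\le m\le h$. Then $(L_1,\dots,L_h)$ is a real linear isomorphism $W_n\to\mathbb C^h$. A cyclic shift of $y$ multiplies $L_m(y)$ by $\zeta^m$.

The minimal polynomial of $\zeta^m$ over $\mathbb Q$ is $1+X+\dots+X^{n-1}$. Hence $L_m(\mathbf 1_I)\ne0$ for every nonempty proper $I$. There are finitely many such sets, so we can choose $\omega\in\mathbb C$ with
$$\omega\,L_m(\mathbf 1_J)/L_m(\mathbf 1_I)\notin\mathbb R$$
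for all $m$ and all nonempty proper $I,J$. The map
$$z\longmapsto\Big(L_m(g_{2m-1}(z))+\omega\,L_m(g_{2m}(z))\Big)_{m=1}^h\in\mathbb C^h\cong W_n$$
is $\mathbb Z/n$-equivariant, so it has a zero $z$ by Fact 3.

If exactly one of $g_{2m-1}(z)$ and $g_{2m}(z)$ were nonzero, coordinate $m$ would be nonzero because $L_m(\mathbf 1_I)\neq0$. If both were nonzero, it would be nonzero by the choice of $\omega$. Thus all the $g_j(z)$ vanish. ∎

*Proof of Theorem 3(b).* Take the plan from Theorem 2 with $k=3$. Put $c=h-r=\lceil (n-1)/6\rceil$. In each election the middle $2r+1$ deviations from the median cancel, so
$$-n\cdot MM=\sum_{i=1}^c\Big[(x_{(i)}-x_{(h+1)})+(x_{(n+1-i)}-x_{(h+1)})\Big].$$
Each bracket is the sum of a number in $[-1,0]$ and a number in $[0,1]$. Hence $|MM|\le c/n$. ∎

### A.3 Prime Power Numbers of Districts

The next lemma is a partial coincidence statement in the tradition of [10]. A function $s$ selects which end of the vote shares must be tied.

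**Lemma 2.** *Let $n$ be a prime power, and let $k\geq1$ and $r\ge0$ be integers with $kr\le n-1$. Let $s:\mathbb R^n\to\mathbb R$ be continuous and invariant under permutations. For any $k$ elections there is a convex plan whose vote shares $x$ satisfy, in each election,*
$$s(x)>0\ \Rightarrow\ x_{(1)}=x_{(r+1)},\qquad s(x)<0\ \Rightarrow\ x_{(n-r)}=x_{(n)}.$$

*Proof.* Define
$$E(x)_i=(s(x))_+\,(x_{(r+1)}-x_i)_+\ +\ (-s(x))_+\,(x_i-x_{(n-r)})_+.$$
This vector is nonnegative and has at most $r$ nonzero entries. Let $g(z)$ be the sum of these vectors over the $k$ elections, for the plan $\Pi(\Omega,z)$. It has at most $n-1$ nonzero entries.

Apply Fact 2 to $g$ minus its mean. This gives a $z$ at which all entries of $g(z)$ are equal, and hence zero. So $E(x)=0$ in every election, which is the claim. ∎

*Proof of Theorem 1 for prime powers.* Apply Lemma 2 with $k=2$, $s=MM$, and $r=\lfloor (n-1)/2\rfloor$. Suppose that $MM>0$ in some election. Then the lowest $\lceil n/2\rceil$ shares are equal.

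If $n$ is odd, the median is the minimum. If $n$ is even, the lower half has mean $x_{(n/2)}$ and the upper half has mean at least $x_{(n/2+1)}$. In both cases the mean is at least the median, a contradiction. The case $MM<0$ is symmetric. ∎

*Proof of Theorem 4(b).* Put $r=\lfloor (n-1)/k\rfloor$, so that $r+1=\lceil n/k\rceil$ and $3r\le n-1$. Apply Lemma 2 with
$$s(x)=x_{(r+1)}+x_{(n-r)}-2\bar x.$$
Fix an election and translate $x$ so that $\bar x=0$. Let $P$ and $N$ count its positive and negative entries. We must show that $|P-N|\le n-2(r+1)$.

If $s(x)>0$, then $x\neq0$, so $x_{(r+1)}=x_{(1)}<0$ and $x_{(n-r)}>-x_{(r+1)}>0$. The same signs hold if $s(x)<0$. If $s(x)=0$, these two order statistics are opposite. So there are two cases.

*Case 1: $x_{(r+1)}<0<x_{(n-r)}$.* Here $P,N\ge r+1$ and $P+N\le n$, which gives the bound.

*Case 2: $x_{(r+1)}=x_{(n-r)}=0$.* Here $P,N\le r$, and they are either both zero or both positive. Thus $|P-N|\le\max(r-1,0)$. This is at most $n-2(r+1)$, since $n\ge2$ and $3r\le n-1$. ∎

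### A.4 Arbitrary Numbers of Districts

One-parameter families of zeros, and the use of different primes at different stages of a subdivision, are central to [1]. Here we extract a closed loop of nonzero *integer* degree from such a family. That property survives a change of prime.

**Lemma 3.** *Let $p$ be prime and $\epsilon>0$. Let $g:S^1\times F_p\to W_p$ be continuous, and $\mathbb Z/p$-equivariant in the second variable. There is a loop $(\sigma,w):S^1\to S^1\times F_p$ with $\deg\sigma\ne0$ along which $|g|<\epsilon$.*

*Proof.* By [8, Theorem 3.13], $F_p$ has a finite cell complex $K$ as an equivariant deformation retract. Put $Y=K/(\mathbb Z/p)$ and identify $S^1$ with $\mathbb R/\mathbb Z$. The map $g$ defines a section, over $S^1\times Y$, of the bundle in Fact 3. Let $Z$ be its compact zero set, and let $U$ be the open set where $|g|<\epsilon$.

If some loop in $U$ has nonzero degree over $S^1$, then its $p$-fold traversal lifts to the required loop. Suppose there is no such loop. Since $U$ is locally path connected, the projection $U\to\mathbb R/\mathbb Z$ lifts to a continuous function $\alpha:U\to\mathbb R$. Choose $B>0$ with $|\alpha|<B$ on $Z$.

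Pull the section back to $X=\mathbb R\times Y$, and let $\widetilde Z$ be its zero set. On $\widetilde Z$ the function
$$(\lambda,y)\longmapsto\lambda-\alpha(\lambda\bmod 1,\ y)$$
is continuous and integer valued. Let $Z'$ be the part of $\widetilde Z$ where its absolute value is at most $B$, and let $Z''$ be the rest. These are disjoint closed subsets of $X$. The set $Z'$ misses the slice $\{2B\}\times Y$, and $Z''$ misses the slice $\{0\}\times Y$.

Take cohomology with coefficients in $\mathbb Z/p$. Pulling back the Thom class by the section lifts the Euler class $e\in H^{p-1}(X)$ to
$$H^{p-1}(X,X\setminus\widetilde Z)\cong H^{p-1}(X,X\setminus Z')\oplus H^{p-1}(X,X\setminus Z''),$$
where the isomorphism comes from the relative Mayer-Vietoris sequence. Thus $e=e'+e''$, where $e'$ vanishes on the slice at $2B$ and $e''$ vanishes on the slice at $0$. Each slice is a deformation retract of $X$, so $e'=e''=0$. This contradicts Fact 3. ∎

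Now fix two elections with uniform turnout and vote share functions $V^1,V^2$. Put
$$f(D)=\big(V^1(D)-V^1(\Omega),\ V^2(D)-V^2(\Omega)\big)\in\mathbb R^2.$$
Because turnout is uniform, $f(C)$ is the average of $f$ over the parts of any division of $C$ into sets of equal population. Below, $S^1$ is the unit circle in $\mathbb R^2=\mathbb C$.

**Lemma 4.** *For every $n\ge1$ and $\epsilon>0$, there is a loop $(\theta,z):S^1\to S^1\times F_n$ with $\deg\theta\ne0$ such that*
$$|\langle\theta(s),f(D)\rangle|<\epsilon$$
*for every $s\in S^1$ and every district $D$ of $\Pi(\Omega,z(s))$.*

*Proof.* For $n=1$, take $\theta$ to be the identity and $z$ to be constant. It remains to pass from $a$ districts to $ap$ districts, with $p$ prime.

Let $(\theta,z)$ be a loop for $a$ districts, with cells $C_1(s),\dots,C_a(s)$. By compactness,
$$\epsilon'=\epsilon-\max_{s,t}|\langle\theta(s),f(C_t(s))\rangle|>0.$$
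For $w\in F_p$, let $D_1,\dots,D_p$ be the cells of $\Pi(C_1(s),w)$, and define
$$g(s,w)=\Big(\big\langle\theta(s),\,f(D_i)-f(C_1(s))\big\rangle\Big)_{i=1}^p\in W_p.$$
This map is equivariant, and it is continuous by Lemma 1(a). Lemma 3 gives a loop $(\sigma,w_1)$ along which $|g|<\epsilon'$.

Replace $(\theta,z)$ by $(\theta\circ\sigma,z\circ\sigma)$. The degree of $\theta$ is still nonzero, and every cell of $\Pi(C_1(s),w_1(s))$ now satisfies the required inequality.

Repeat this for $C_2,\dots,C_a$. At each step, compose all loops already chosen with the new $\sigma$, which preserves the inequalities already obtained. We end with loops $\theta,z,w_1,\dots,w_a$ such that $\deg\theta\ne0$ and all $ap$ cells satisfy the strict inequality. By Lemma 1(b) and compactness, $(\theta,z^\gamma)$ is the required loop for small $\gamma$. ∎

*Proof of Theorem 1 for the remaining $n$.* The case $n=1$ is trivial, and primes have been treated. So write $n=ap$ with $p$ prime and $a\ge2$.

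For a plan, let $M=(M_1,M_2)$ be its pair of MM values. Then $M_j$ is the median of the numbers $f_j(D_i)$. Suppose that $M$ never vanishes. By compactness, there is an $\eta>0$ with $|M|\ge\eta$ on all convex plans. Through $z\mapsto\Pi(\Omega,z)$, we regard $M$ as a map $F_n\to\mathbb R^2\setminus\{0\}$.

*Step 1: $M$ has nonzero winding number along some loop.* Take the loop of Lemma 4 with $\epsilon=\eta$. At each point of it, the vectors $(\theta_1f_1(D_i))_i$ and $(-\theta_2f_2(D_i))_i$ differ by less than $\eta$ in every coordinate. So their medians differ by less than $\eta$.

The median commutes with multiplication by any real number, so this says $|\langle\theta,M\rangle|<\eta$. As $|M|\ge\eta$, the unit vector $M/|M|$ never equals $-\theta$. It is therefore homotopic to $\theta$, and has nonzero degree.

*Step 2: $M$ has winding number zero along every loop.* The map $M$ is $S_n$-invariant, so it descends to $F_n/S_n$. Its winding number is then a homomorphism from the braid group $\pi_1(F_n/S_n)$ to $\mathbb Z$. The standard generators of the braid group are all conjugate, so this homomorphism is a constant multiple of the exponent sum. It suffices to find one loop with nonzero exponent sum and winding number zero.

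Apply Lemma 4 with $a$ districts and $\epsilon=\eta$. Since $\theta$ takes the value $(1,0)$, there is a $z\in F_a$ whose cells satisfy $|f_1(C_t)|<\eta$. By Fact 2, choose $w_t\in F_p$ so that $f_1$ equals $f_1(C_t)$ on every cell of $\Pi(C_t,w_t)$.

Now rotate $w_1$ through one full turn, keeping $z$ and the other $w_t$ fixed. For small $\gamma$, the resulting loop $z^\gamma$ in $F_n$ is a full twist on $p$ strands. Its exponent sum is $p(p-1)\neq0$. By Lemma 1(b), if $\gamma$ is small enough, two things hold along the whole loop:

* each of the $n-p$ districts outside the rotating group has $|f_1|<\eta$;
* the average of $f_1$ over the $p$ rotating districts lies in $(-\eta,\eta)$.

Hence at least $n-p+1$ districts have $f_1<\eta$, and at least $n-p+1$ have $f_1>-\eta$. Since $n-p+1\ge n/2+1$, we get $|M_1|<\eta$. So $M_2$ never vanishes on this loop, and the winding number is zero.

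Steps 1 and 2 contradict each other. Therefore some convex plan has $M=0$. ∎

### A.5 The Lower Bounds

We count how many small communities a family of convex districts can reach. For a related limit on the number of measures that convex pieces can meet, see [6, Theorem 1.8].

**Lemma 5.** *Let $q_0,\dots,q_k$ be the vertices of a regular polygon, with $k\ge2$. For small enough $\rho>0$, the discs $T_j$ of radius $\rho$ about the $q_j$ have the following property. For every $n$ and any convex sets $D_1,\dots,D_n$ with disjoint interiors, there are at most $2n+k-1$ pairs $(i,j)$ such that the interior of $D_i$ meets $T_j$.*

*Proof.* For $I\subseteq\{0,\dots,k\}$ with $|I|\ge3$, let $Q_I$ be the convex hull of $\{q_j:j\in I\}$. Whenever $Q_I$ and $Q_J$ have a common interior point, including when $I=J$, fix one such point. Choose $\rho$ so small that each fixed point stays interior to both hulls when their vertices are moved independently by at most $\rho$.

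Let $I_i$ index the discs met by the interior of $D_i$. If $|I_i|\ge3$, that interior contains such a perturbed copy of $Q_{I_i}$. By the choice of $\rho$, the polygons $Q_{I_i}$ with $|I_i|\ge3$ therefore have pairwise disjoint interiors.

The angles of $Q_{I_i}$ sum to $(|I_i|-2)\pi$. At each $q_j$, the angles of these polygons fit without overlap inside the angle of the full polygon, whose angles sum to $(k-1)\pi$. Thus $\sum_i(|I_i|-2)_+\le k-1$, and so $\sum_i|I_i|\le2n+k-1$. ∎

Take these discs to be disjoint, and let $\Omega$ be their convex hull. Give each of $T_1,\dots,T_k$ population $\delta$, and give $T_0$ population $1-k\delta$, spread uniformly within each disc. In election $j$, for $1\le j\le k$, turnout is uniform and party $A$ receives all votes in $T_j$ and no others. The mean district vote share is then $\delta$.

Given a convex plan, let $N_j$ be the number of districts that contain a positive population from $T_j$. Each district has population $1/n$, so $N_0\ge n(1-k\delta)$. Lemma 5 gives
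$$N_1+\dots+N_k\le2n+k-1-N_0.\tag{2}$$
In election $j$, exactly $n-N_j$ districts have vote share 0.

*Proof of Theorem 3(a).* Take $k=3$. By (2) and the definition of $\delta_n$,
$$N_1+N_2+N_3\le n+2+3n\delta<n+2+3n\delta_n=3\lceil n/2\rceil.$$
So some $N_j$ is at most $\lceil n/2\rceil-1$. In that election more than half of the districts have vote share 0. The median is 0, and $MM=-\delta$. ∎

*Proof of Theorem 4(a).* Take $0<\delta<1/(kn)$, so that $N_0=n$. By (2), some $j\geq1$ has
$$N_j\le\left\lfloor\frac{n+k-1}{k}\right\rfloor=\left\lceil\frac nk\right\rceil.$$
In election $j$, at most $N_j$ districts are above the mean and at least $n-N_j$ are below it. Hence $PB\le N_j/n-\frac12\le-\beta$. ∎

*Proof of Corollary 1.* For $n\ne4$, combine Theorem 1 with Theorem 3(a).

For $n=4$, the prime power proof of Theorem 1 uses $r=1$. Lemma 2 then allows $k=3$, so the same proof gives $MM=0$ in three elections. With four elections, Theorem 4(a) gives a state in which every convex plan has $PB\le-\frac14$ in some election. For $n=4$, $MM=0$ would imply the partisan symmetry standard and hence $PB=0$. So $MM\ne0$ in that election. ∎
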